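# The Decidability Boundary of Deontic Simplicial Logic over Networks of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deontic simplicial logic represents joint commitments as the faces of a possibly impure simplicial complex. We study its unstratified language when commitments can clash only inside the teams of a fixed finite network, so that agents who share no team are independent. We determine for every network whether the logic is decidable. It is decidable exactly when each connected component has an agent who belongs to all independent pairs of that component. The same criterion governs satisfiability in finite models, although the finite model property holds only when each component has at most one independent pair. For connected decidable networks with an independent pair, both problems are NEXPTIME-complete with three agents and 2EXPTIME-complete with four or more. The criteria for decidability and for the finite model property remain valid when finite commitment updates are added.

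**Keywords:** Deontic logic, Simplicial complexes, Independence of agents, Decidability, Finite models

## 1 Introduction

A logic of group commitments has to say when separate commitments can be held together. STIT theory assumes that all individual choices can be combined, and its group logic is undecidable for three or more agents [14]. The Deontic Simplicial Logic (**DSL**) of Cignarale and Rincon Galeana [8] assumes nothing of the kind, since any set of commitments may fail to form a face. Most organizations lie between these extremes: commitments can clash, but only among agents who share a task or a resource. We ask how much independence of this kind a decidable simplicial logic can accommodate.

**Survey of the literature:** Cignarale and Rincon Galeana introduce **DSL** and its dynamic extension **DDSL**, recall the undecidability of group STIT, and leave decidability open. Their language is stratified, so the commitment of a group may mention only its members. Such a language cannot detect independence (Remark 5), and we therefore lift the restriction. Unrestricted group modalities on impure complexes, without independence, are axiomatized in the epistemic setting in [12]. STIT without group modalities is decidable [3], and knowledge along a chain of local constraints is axiomatized in [16].

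The closest decidability results concern guarded logics [1]. The equality-free triguarded fragment allows unguarded quantification over pairs. It is decidable and has the finite model property [18, 19]. Giving the same freedom to the *loosely* guarded fragment makes it undecidable [17]. Our modalities behave like loosely guarded quantifiers in which only the independent pairs need no guard, so these results do not locate the boundary.

Our treatment of arbitrary models adapts the quasimodel method for products with **S5** [2, 11]. For finite models we borrow accumulators and even splitting from the work of Bertrand et al. on controlling a population [5].

**Main contributions:** Theorem 6 classifies all finite networks. Within a connected component there are three possibilities.

- With at most one independent pair, the logic is decidable and has the finite model property.
- With several independent pairs that all contain one agent, the finite model property fails. Satisfiability and finite satisfiability are nevertheless both decidable.
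- In every other case both problems are undecidable.

Undecidability thus needs less independence than in group STIT: two disjoint independent pairs in one component suffice. We also give the exact complexity for connected networks that have an independent pair. The network with a single team yields a positive answer to the decidability question of [8], for finite update models.

**Motivating example:** Some musicians commit to rehearsal schedules. Schedules can clash only within an ensemble.

- *Version 1:* Everybody plays in one orchestra.
- *Version 2:* The pianist $o$ plays in a duo with $a$ and in another duo with $b$.
- *Version 3:* $o$, $a$ and $b$ form a trio, and $o$ also plays in a duo with $z$.
- *Version 4:* $o$ plays in three duos, with three different partners.
- *Version 5:* Each of two pianists plays in a duo with each of two singers.

The first three versions have decidable logics and the last two do not.

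**Overview:** Section 2 defines the logic and states the classification. Section 3 proves undecidability. Sections 4 and 5 treat arbitrary and finite models, and Section 6 determines the complexity. Section 7 adds updates, and Section 8 concludes.

## 2 Deontic Logic for Networks of Agents

We fix a finite set $\mathcal A$ of agents and pairwise disjoint, countably infinite sets $P_a$ of atoms for $a\in\mathcal A$.

**Definition 1 (Simplicial model).** Let $V$ be a set of vertices with a coloring $\chi:V\to\mathcal A$. A set $X\subseteq V$ is *chromatic* if $\chi$ is injective on it, and we put $X_G=\{v\in X:\chi(v)\in G\}$. A *simplicial model* $\mathcal C=(C,\chi,l)$ consists of a downward closed family $C$ of chromatic sets, called *faces*, and a valuation with $l(v)\subseteq P_{\chi(v)}$. The empty set and all singletons are faces. The model is *finite* if $V$ is, and *complete* if every chromatic set is a face.

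**Definition 2 (Network).** A *network* $N$ is a downward closed family of subsets of $\mathcal A$, called *teams*, that contains all singletons. A simplicial model is an *$N$-model* if every chromatic set $X$ satisfies
$$X\in C\iff X_J\in C\text{ for all }J\in N .$$
Distinct agents $a,b$ are *linked* if $\{a,b\}\in N$, and *independent* otherwise. The *components* of $N$ are the connected components of the graph of links. A component is *tame* if one of its agents belongs to every independent pair contained in it.

Complete models are $N$-models for every $N$. If $\mathcal A\in N$, then every simplicial model is an $N$-model.

**Definition 3 (Language and semantics).** The language $\mathcal L$ is given by
$$\varphi::=\top\mid p_a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf D_G\varphi\qquad(p_a\in P_a,\ \varnothing\ne G\subseteq\mathcal A).$$
At a face $X$, an atom is true iff it belongs to $l(v)$ for some $v\in X$. The connectives are classical, and
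$$X\models\mathbf D_G\varphi\iff G\subseteq\chi(X)\text{ and }Y\models\varphi\text{ for every face }Y\supseteq X_G .$$
The language $\mathcal L^\varnothing$ also allows $G=\varnothing$.

We abbreviate $E_G=\mathbf D_G\top$ and $\widehat{\mathbf D}_G\varphi=E_G\wedge\neg\mathbf D_G\neg\varphi$, and we omit the braces of singletons. So $E_G$ says that $G$ is present, and $\widehat{\mathbf D}_G\varphi$ says that moreover some face containing $X_G$ satisfies $\varphi$.

A formula is *(finitely) satisfiable* if it holds at a face of a (finite) $N$-model. The network is fixed and is not part of the input. The truth conditions are those of [8], and the empty face is only a bookkeeping device. Formulas of $\mathcal L$ never reach it from a nonempty face, and conjoining $\bigvee_aE_a$ excludes it. All our lower bounds use formulas that imply this disjunction.

Atoms and formulas $\mathbf D_G\psi$ are called *basic*. The *support* of $p_a$ is $\{a\}$, and that of $\mathbf D_G\psi$ is $G$.

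**Lemma 4 (Locality and gluing).** *The following hold in every $N$-model.*

1. *A basic formula with support $G$ holds at $X$ iff $G\subseteq\chi(X)$ and it holds at $X_G$.*
2. *If $X\cup\{u\}$ and $X\cup\{v\}$ are faces and $\chi(u),\chi(v)$ are independent, then $X\cup\{u,v\}$ is a face.*

*Proof.* Item 1 is immediate from the semantics. For item 2, each team omits $\chi(u)$ or $\chi(v)$, so its part of $X\cup\{u,v\}$ lies in one of the two given faces. ∎

Suppose every $a\in Z\subseteq\mathcal A$ is independent of some $\bar a\in Z$. Define
$$\mathbf A_Z\theta:=E_Z\wedge\bigwedge_{a\in Z}\mathbf D_{\bar a}(E_a\to\mathbf D_a\theta).$$
By gluing, every $a$-vertex forms an edge with every $\bar a$-vertex. Hence $\mathbf A_Z\theta$ says that $Z$ is present and that $\theta$ holds at *all* faces containing a vertex with color in $Z$.

**Remark 5.** In the stratified language, the Group Invariance lemma of [8] makes $\mathbf D_G\varphi$ equivalent to $E_G\wedge\varphi$. Every static stratified formula is therefore a Boolean combination of atoms and presence formulas. It is satisfiable iff it is satisfiable in a single simplex. This problem is NP-complete and does not depend on $N$.

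**Theorem 6 (Classification).** *Let $N$ be a network, and consider $\mathcal L$ over $N$-models.*

1. *If some component is not tame, then satisfiability and finite satisfiability are undecidable.*
2. *If every component is tame, then both problems are decidable.*
3. *Every satisfiable formula is finitely satisfiable iff each component contains at most one independent pair.*
4. *If $N$ is connected, is tame and has an independent pair, then both problems are NEXPTIME-complete for $|\mathcal A|=3$ and 2EXPTIME-complete for $|\mathcal A|\ge4$.*

Independence between different components plays no role in items 1–3. The reason is that atoms belong to individual agents, whereas in STIT they describe joint outcomes.

### 2.1 *Formalized Motivational Examples*

**Example 7.** The teams are the ensembles and their subsets. In Version 2, gluing validates
$$\widehat{\mathbf D}_op_a\wedge\widehat{\mathbf D}_op_b\to\widehat{\mathbf D}_o(p_a\wedge p_b).$$
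If the pianist's schedule leaves room for each partner's plan, it leaves room for both. This formula can fail in Version 1.

Versions 1 and 2 have the finite model property. Version 3 has the independent pairs $\{a,z\}$ and $\{b,z\}$, so it is decidable but lacks that property. The independent pairs form a triangle in Version 4 and two disjoint edges in Version 5. Neither network is tame.

## 3 Undecidability for Networks That Are Not Tame

For lower bounds it is convenient to label edges. A *pair atom* $r$ has a support $\{a,b\}$ that lies in a component with at least three agents. It is interpreted by a set of $\{a,b\}$-colored edges, and it holds at the faces containing one of them. Pair atoms can be simulated in $\mathcal L$.

**Lemma 8 (Elimination of pair atoms).** *From a formula $\varphi$ of $\mathcal L$ with pair atoms one can compute in polynomial time a formula $\varphi^\sharp\in\mathcal L$ such that:*

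1. *if $\varphi$ has a (finite) complete model, then $\varphi^\sharp$ has a (finite) $N$-model;*
2. *if $\varphi^\sharp$ has a (finite) $N$-model, then so does $\varphi$.*

*Proof.* Let $r$ have support $\{a,b\}$, and choose a third agent $c$ in its component. For $x\in\{a,b\}$ choose a shortest path of links from $x$ to $c$, and let $I_x$ be the set of its interior agents. Take fresh atoms $t^r\in P_c$ and $m^{r,x}_e\in P_e$ for $e\in I_x$, and put
$$\rho_r:=\widehat{\mathbf D}_{\{a,b\}}\Big(t^r\wedge\bigwedge_{x\in\{a,b\}}\widehat{\mathbf D}_{\{x,c\}}\bigwedge_{e\in I_x}m_e^{r,x}\Big).$$
Take further fresh atoms $o_e\in P_e$, and let $\mathit{old}=\bigwedge_e(E_e\to o_e)$. Define $\psi^*$ by $r^*=\rho_r$ and $(\mathbf D_G\psi)^*=\mathbf D_G(\mathit{old}\to\psi^*)$, leaving other atoms and the connectives unchanged. Set $\varphi^\sharp=\mathit{old}\wedge\varphi^*$.

Given an $N$-model, restrict it to the vertices satisfying $\mathit{old}$, and interpret $r$ by those of its edges that satisfied $\rho_r$. The result is an $N$-model. By induction, $\psi$ holds at one of its faces iff $\psi^*$ holds at that face in the original model. This proves item 2.

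For item 1, mark all vertices of the complete model as old, and join any two of them whose colors are linked. For each edge $\{u,v\}$ satisfying $r$, add a new $c$-vertex marked $t^r$, called its tag. Connect the tag to $u$ and to $v$ by copies of the two chosen paths. The interior vertices of these copies are new and carry the corresponding marks $m_e^{r,x}$. Declare a chromatic set to be a face if any two of its vertices with linked colors are joined. This gives an $N$-model whose old part is the original complex.

By the previous argument, it remains to show that $\rho_r$ defines $r$ on old edges. Suppose $\{u,v\}$ satisfies $r$. It forms a face with its tag, because the chosen path from $x$ to $c$ is a single edge whenever $x$ and $c$ are linked. Each copied path is also a face, because shortest paths have no chords. So $\rho_r$ holds.

Conversely, suppose an old edge $\{u',v'\}$ satisfies $\rho_r$, witnessed by the tag of $\{u,v\}$. Then suitably marked paths lead from this tag to $u'$ and to $v'$. The only such paths ending in old vertices are the two added with the tag. Hence $\{u',v'\}=\{u,v\}$. ∎

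We use the theorem of Gurevich and Koryakov [13]: the finite sets of Wang tiles that do not tile the plane are recursively inseparable from those that tile a torus.

**Theorem 9.** *If some component is not tame, then the unsatisfiable formulas of $\mathcal L$ are recursively inseparable from the finitely satisfiable ones.*

*Proof.* A graph in which no vertex meets all edges contains a triangle or two disjoint edges. So, for $m=3$ or $m=4$, the component contains a set $Z=\{a_k:k\in\mathbb Z_m\}$ of $m$ agents such that $a_{k-1}$ and $a_{k+1}$ are independent for every $k$.

Let $T$ be a tile set. Write $n(\tau),s(\tau),e(\tau),w(\tau)$ for the labels on the four sides of a tile $\tau$. For each label $c$, take pair atoms $h_k^c$ with support $\{a_k,a_{k+1}\}$ and $v_k^c$ with support $\{a_k,a_{k-1}\}$. Let $\theta$ be the conjunction, over all $k,c,c'$, of
$$E_{a_k}\to\Big(\widehat{\mathbf D}_{a_k}\bigvee_ch_k^c\Big)\wedge\Big(\widehat{\mathbf D}_{a_k}\bigvee_cv_k^c\Big),\tag{1}$$
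$$h_k^c\wedge v_k^{c'}\to\bigvee_{\tau:\ s(\tau)=c,\ w(\tau)=c'}\widehat{\mathbf D}_{\{a_{k-1},a_{k+1}\}}\big(h_{k-1}^{n(\tau)}\wedge v_{k+1}^{e(\tau)}\big).\tag{2}$$

*From a model to a tiling.* Suppose $\mathbf A_Z\theta$ has an $N$-model. We choose vertices $x_{i,j}$ of color $a_{i-j}$ for $i,j\in\mathbb N$. Each pair $\{x_{i,j},x_{i+1,j}\}$ will be an edge satisfying a chosen atom $h^c_{i-j}$, and each pair $\{x_{i,j},x_{i,j+1}\}$ an edge satisfying a chosen atom $v^{c'}_{i-j}$.

Formula (1) supplies the bottom row and the left column. Suppose both edges leaving $x_{i,j}$ have been chosen. Their other endpoints have independent colors, so $\{x_{i,j},x_{i+1,j},x_{i,j+1}\}$ is a face by gluing. At this face, (2) supplies a tile, the vertex $x_{i+1,j+1}$ and the other two edges of the square. By induction on $i+j$, $T$ tiles the quadrant, and hence the plane by compactness.

*From a torus to a finite model.* Suppose $T$ tiles $\mathbb Z_L^2$, where we may assume that $m$ divides $L$. Take the complete model on $\mathbb Z_L^2$ in which $(i,j)$ has color $a_{i-j}$. If $\tau$ is the tile at $(i,j)$, make $h_{i-j}^{s(\tau)}$ true on $\{(i,j),(i+1,j)\}$ and $v_{i-j}^{w(\tau)}$ true on $\{(i,j),(i,j+1)\}$. No other pair atoms hold. Then (1) and (2) hold at all faces.

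By Lemma 8, the map $T\mapsto(\mathbf A_Z\theta)^\sharp$ transfers the inseparability. ∎

For $m=4$ this proof relies on absence. The glued triangle must be a point of evaluation even if no vertex of the fourth agent extends it.

## 4 Decidability for Tame Networks

We prove the upper bounds for $\mathcal L^\varnothing$. The first step is a decomposition in the style of Feferman and Vaught [10].

**Lemma 10 (Decomposition).** *For $\mathcal L^\varnothing$, each of the following passes from the components of $N$ to $N$: decidability of satisfiability, decidability of finite satisfiability, and the finite model property.*

*Proof.* Let $B_1,\dots,B_r$ be the components. Every team lies in one of them. An $N$-model is therefore given by arbitrary models $\mathcal C_i$ of the components, and its faces are all unions of one face from each $\mathcal C_i$.

Say that a tuple $(\psi_1,\dots,\psi_r)$, with $\psi_i$ over the agents $B_i$, holds at $X$ if $\mathcal C_i,X_{B_i}\models\psi_i$ for all $i$. Every formula is effectively equivalent to a disjunction of tuples. Atoms and connectives are handled by disjunctive normal form. The operator $\mathbf D_G$ is definable from $\widehat{\mathbf D}_G$, which distributes over disjunction and sends $(\psi_i)_i$ to $(\widehat{\mathbf D}_{G\cap B_i}\psi_i)_i$. Finally, a tuple is (finitely) satisfiable iff all its entries are. ∎

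For the rest of this section, $N$ is connected and tame. We fix an agent $z$ such that **all agents other than $z$ are pairwise linked**, and a formula $\varphi\in\mathcal L^\varnothing$. A face is *$z$-free* if it has no $z$-vertex. We write $S+z$ for $S\cup\{z\}$.

**Definition 11 (Diagram).** Consider a pair $d=(K_d,\Phi_d)$, where $K_d$ is a nonempty downward closed family of groups and $\Phi_d$ is a set of basic subformulas of $\varphi$ with supports in $K_d$. For $H\in K_d$, define $d,H\Vdash\psi$ by Boolean evaluation, a basic formula being true iff it lies in $\Phi_d$ and its support is contained in $H$. We call $d$ a *diagram* if:

- **(D1)** $H\in K_d$ whenever $H\cap J\in K_d$ for all $J\in N$;
- **(D2)** $d,H\Vdash\psi$ whenever $\mathbf D_G\psi\in\Phi_d$ and $G\subseteq H\in K_d$.

A *defect* of $d$ is a subformula $\mathbf D_G\psi\notin\Phi_d$ with $G\in K_d$. A diagram $d'$ *repairs* it if $d',H\nVdash\psi$ for some $H\in K_{d'}$ containing $G$. The diagram $d$ *realizes* $\varphi$ if $d,H\Vdash\varphi$ for some $H\in K_d$.

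The restriction $d|_S$ keeps the groups contained in $S$ and the formulas with support contained in $S$. It is again a diagram. We fix a bound $t=2^{O(|\varphi|)}$, with $t\ge2$, on the number of diagrams.

Every chromatic set $Y$ in an $N$-model has a diagram $\mathrm{dg}(Y)$. Its groups are those $H\subseteq\chi(Y)$ for which $Y_H$ is a face, and its formulas are the basic subformulas true at some such face. By locality, $\mathrm{dg}(Y),H\Vdash\psi$ iff $Y_H\models\psi$.

We describe a $z$-free face by its diagrams with all $z$-vertices at once.

**Definition 12 (States and systems).** A *state* with *base* $S\subseteq\mathcal A\setminus\{z\}$ is a nonempty set of diagrams $d$ that satisfy $S\in K_d\subseteq2^{S+z}$ and all have the same restriction to $S$. A *population* on a set $I$ of *tokens* is a map $\pi$ from $I$ onto a state. Populations are restricted pointwise.

A *system* is a set $\mathcal S$ of populations on one set $I$ with the following property. For every $\pi\in\mathcal S$, every $i\in I$ and every defect $\mathbf D_G\psi$ of $\pi(i)$, there are $\pi'\in\mathcal S$ and $i'\in I$ such that
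$$\pi'|_{G+z}=\pi|_{G+z},\qquad\pi'(i')\text{ repairs the defect},\qquad i'=i\text{ if }z\in G .$$
A state or system realizes $\varphi$ if some diagram occurring in it does.

**Lemma 13 (Representation).** *The formula $\varphi$ is satisfiable iff some system realizes it. It is finitely satisfiable iff some system with finitely many tokens realizes it.*

*Proof.* $(\Rightarrow)$ Let $I$ consist of the $z$-vertices and one extra token $*$. For a $z$-free face $X$, put $\pi_X(v)=\mathrm{dg}(X\cup\{v\})$ and $\pi_X(*)=\mathrm{dg}(X)$. A defect $\mathbf D_G\psi$ of $\pi_X(i)$ is witnessed by a face $Y$ that refutes $\psi$ and has the same $G$-part. Take $\pi'=\pi_{X'}$, where $X'$ is the $z$-free part of $Y$. Let $i'$ be the $z$-vertex of $Y$, or $*$ if there is none.

$(\Leftarrow)$ Keep only the populations that agree on $\{z\}$ with one realizing $\varphi$. They still form a system $\mathcal S$. Let $\mathcal P$ consist of all $\pi|_{J+z}$ with $\pi\in\mathcal S$ and $J$ contained in the base of $\pi$.

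*The $z$-free part.* We construct a complex $B$, colored by $\mathcal A\setminus\{z\}$, in which every face $X$ has a label $\pi_X\in\mathcal P$ with base $\chi(X)$. We require:

- **(B1)** $\pi_{X_J}=\pi_X|_{J+z}$ for $J\subseteq\chi(X)$;
- **(B2)** if $\pi\in\mathcal P$ restricts to $\pi_X$, then $\pi=\pi_Y$ for some face $Y\supseteq X$;
- **(B3)** any vertices that pairwise form edges form a face.

Start with the empty face. Repeatedly satisfy all instances of (B2) by attaching along $X$ a simplex whose remaining vertices are new, and label its faces by restriction. An attachment preserves (B3): it creates no edge between old vertices, and a clique containing a new vertex lies in the new simplex. After $\omega$ stages all three conditions hold.

If $I$ is finite, then so is $\mathcal P$, and $B$ can be chosen finite. To see this, use a relation symbol $R_\pi$ for each $\pi\in\mathcal P$ with nonempty base, with one argument for each agent of the base. Uniqueness of colors and labels, (B1) and (B2) are guarded sentences. Condition (B3) is a finite conjunction of loosely guarded sentences
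$$\forall\bar x\,\Big(\bigwedge_{a<b}R_{\pi_{ab}}(x_a,x_b)\to\bigvee_\pi R_\pi(\bar x)\Big).$$
By Hodkinson's theorem [15], every satisfiable loosely guarded sentence has a finite model.

*The model.* Add to $B$, as $z$-vertices, the tokens $i$ with $\{z\}\in K_{\pi_\varnothing(i)}$. Write $X^i=X\cup\{i\}$ for these tokens and $X^i=X$ for the others. The faces are the sets $X^i_H$ with $X\in B$ and $H\in K_{\pi_X(i)}$.

For $H\subseteq\chi(X^i)$, the diagram $\pi_X(i)|_H$ depends only on the set $X^i_H$. This follows from (B1) and, when $z\notin H$, from the definition of a state. So $X^i_H$ is a face iff $H\in K_{\pi_X(i)}$, and the valuation can be read off the diagrams.

Let $Y$ be a chromatic set all of whose team parts are faces. The agents other than $z$ are pairwise linked, so the $z$-free part of $Y$ lies in $B$ by (B3). Then $Y$ is a face by (D1). We thus have an $N$-model.

*Truth.* We show by induction on subformulas that $X^i_H\models\psi$ iff $\pi_X(i),H\Vdash\psi$. Only the case of $\mathbf D_G\psi$ with $G\subseteq H$ needs an argument.

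Suppose it belongs to $\Phi_{\pi_X(i)}$. Then it belongs to $\Phi_{\pi_Y(j)}$ for every face $Y^j_{H'}\supseteq X^i_G$. By (D2) and the induction hypothesis, $\psi$ holds at all these faces.

Otherwise it is a defect of $\pi(i)$, where $\pi\in\mathcal S$ restricts to $\pi_X$. Take $\pi'$ and $i'$ as in Definition 12. By (B2), there is a face $Y\supseteq X_{G\setminus\{z\}}$ with $\pi_Y=\pi'$. The repair gives a face $Y^{i'}_{H'}\supseteq X^i_G$ that refutes $\psi$. ∎

Forgetting the identity of the tokens leaves a game on a finite arena.

**Definition 14 (Repair game).** At a state $q$, Spoiler chooses a *challenge*, which consists of a diagram $d\in q$ and a defect $\mathbf D_G\psi$ of $d$. Builder *answers* with a relation $R$ whose domain is $q$ and whose range is a state $q'$, such that:

- $e|_{G+z}=e'|_{G+z}$ for all $(e,e')\in R$;
- for some $(e,e')\in R$, the diagram $e'$ repairs the defect, and $e=d$ if $z\in G$.

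Play continues from $q'$. A player who cannot move loses.

Builder can *follow* a system by maintaining a population $\pi$ whose range is the current state. She picks a token carrying the challenged diagram, takes $\pi'$ from Definition 12, and answers $\{(\pi(j),\pi'(j)):j\in I\}$.

**Theorem 15.** *For a connected tame network, $\varphi$ is satisfiable iff Builder can answer all challenges forever from some state realizing $\varphi$. This is decidable in 2EXPTIME.*

*Proof.* If $\varphi$ is satisfiable, Builder follows a system.

Conversely, let $\mathcal Q$ be the set of states from which she can answer forever. Consider all populations on $\mathbb N$ that have range in $\mathcal Q$ and take each of their values infinitely often. Given a token and a defect, choose an answer $R$ with range in $\mathcal Q$. Move the tokens so that infinitely many pass along each pair of $R$. If $z\in G$, send the given token along the repairing pair. This shows that these populations form a system, so Lemma 13 applies.

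There are at most $2^t$ states and $2^{t^2}$ relations. Hence $\mathcal Q$ can be computed by elimination in time $2^{O(t^2)}$. ∎

## 5 Properties of Finite Deontic Simplicial Models

The preceding proof used infinitely many tokens. This cannot always be avoided.

**Proposition 16.** *In any network, suppose an agent $z$ is independent of two agents $a,b$ of its own component. Then some satisfiable formula of $\mathcal L$ has no finite $N$-model.*

*Proof.* Take pair atoms $h_0,h_1$ with support $\{a,b\}$, and $r_a,r_b$ with supports $\{a,z\}$ and $\{b,z\}$. Let $\theta$ be the conjunction of
$$E_a\to\widehat{\mathbf D}_ah_0,\qquad E_b\to\widehat{\mathbf D}_bh_1,\qquad h_0\wedge r_a\to r_b,\qquad h_1\wedge r_b\to r_a,$$
$$h_0\to\widehat{\mathbf D}_{\{a,b\}}(r_b\wedge\neg r_a).$$
A model of $\mathbf A_{\{a,b,z\}}\theta$ contains a walk $x_0,y_0,x_1,y_1,\dots$ whose edges satisfy $h_0$ and $h_1$ alternately. By gluing, each of these edges forms a face with every $z$-vertex. So the set of $z$-vertices related to the current vertex by $r_a$ or $r_b$ never shrinks along the walk, and it grows at each $h_0$-edge. The model is therefore infinite.

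The formula holds in the complete model with vertices $x_i,y_i,v_i$ $(i\in\mathbb N)$ of colors $a,b,z$. Put $h_0$ on $\{x_i,y_i\}$ and $h_1$ on $\{y_i,x_{i+1}\}$. Put $r_a$ on $\{x_i,v_j\}$ for $j<i$, and $r_b$ on $\{y_i,v_j\}$ for $j\le i$. Now apply Lemma 8. ∎

In this example, tokens keep entering a region that they never leave. We show that this is the only obstacle to finite models. We return to the setting of Section 4. The next notion is called infinite capacity in [5].

**Definition 17 (Leak).** Let $q_0,R_0,q_1,R_1,\dots$ be the states and answers of a play. An *accumulator* is a sequence of sets $T_k\subseteq q_k$ with $R_k(T_k)\subseteq T_{k+1}$. Round $k$ is an *entry* if $R_k$ relates an element of $q_k\setminus T_k$ to an element of $T_{k+1}$. The play *leaks* if some accumulator has infinitely many entries. In the *finite repair game*, Builder wins an infinite play iff it does not leak.

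We recognize leaks by comparing two numbers. View a relation $R$ as a bipartite graph between disjoint copies of its domain and its range. Let $\kappa(R)$ be its number of connected components. Let $\mathrm{rk}(R)$ be the least number of rectangles $A\times B$ whose union is $R$. Then $\kappa(R)\le\mathrm{rk}(R)$, with equality iff every component is a rectangle.

Suppose the range of $R$ is the domain of $R'$, and let $f$ be $\kappa$ or $\mathrm{rk}$. Then
$$f(RR')\le\min\{f(R),f(R')\}.$$
Indeed, two elements with a common $R$-successor have a common $RR'$-successor, and a rectangle $A\times B$ of $R$ yields the rectangle $A\times R'(B)$ of $RR'$. The bounds by $f(R')$ are symmetric. Writing $R[i,j]=R_i\cdots R_{j-1}$, we may thus define
$$f_\infty=\lim_{i\to\infty}\lim_{j\to\infty}f(R[i,j]).$$

**Lemma 18 (Recognizing leaks).** *An infinite play does not leak iff $\kappa_\infty=\mathrm{rk}_\infty$. This condition is recognized by a deterministic Rabin automaton with $2^{O(t^3)}$ states and $t$ pairs.*

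*Proof.* By Ramsey's theorem, there are times $k_0<k_1<\cdots$ such that all $R[k_i,k_j]$ with $i<j$ equal one relation $\Lambda$. It satisfies $\Lambda\Lambda=\Lambda$, and its domain and range are the same state $q$. Moreover $\kappa_\infty=\kappa(\Lambda)$ and $\mathrm{rk}_\infty=\mathrm{rk}(\Lambda)$.

These numbers are equal iff $\Lambda$ is an equivalence relation on $q$. For the nontrivial direction, write $\Lambda=\bigcup_sA_s\times B_s$, where both $(A_s)$ and $(B_s)$ partition $q$. Transitivity gives $B_s\subseteq A_s$ for all $s$, and hence $B_s=A_s$.

Suppose $\Lambda$ is an equivalence relation, and let $(T_k)$ be an accumulator. The sets $T_{k_i}$ increase, so they eventually equal a fixed union $T$ of classes. An entry after that time would extend backwards and forwards to a pair of $\Lambda$ from $q\setminus T$ into $T$. No such pair exists, so the play does not leak.

Suppose $\Lambda$ is not an equivalence relation. Being transitive with domain $q$, it is not symmetric. Choose $(x,y)\in\Lambda$ with $(y,x)\notin\Lambda$, and let $T=\Lambda(y)$. Then $\Lambda(T)=T$, while $x\notin T$ has a $\Lambda$-successor in $T$. The forward images of $T$ from time $k_0$ on, preceded by empty sets, form an accumulator. It has an entry between any two consecutive times $k_i$, so the play leaks.

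The automaton has a register for each $f\in\{\kappa,\mathrm{rk}\}$ and each $0\le c\le t$. The register stores the product of the answers read since its last reset. It is reset whenever $f$ of that product is at most $c$. This happens infinitely often iff $f_\infty\le c$. The automaton accepts if, for some $c\ge1$, register $(\mathrm{rk},c)$ is reset infinitely often and register $(\kappa,c-1)$ only finitely often. ∎

**Theorem 19.** *For a connected tame network, $\varphi$ is finitely satisfiable iff Builder wins the finite repair game from some state realizing $\varphi$. This is decidable in 2EXPTIME.*

*Proof.* $(\Rightarrow)$ Builder follows a system with finitely many tokens. Every pair of every answer is used by a token. So the number of tokens in an accumulator never decreases, and it increases at each entry. Hence no play leaks.

$(\Leftarrow)$ We use the even splitting argument of [5]. The winning condition is $\omega$-regular, so Builder has a winning strategy with finite memory [6]. Let $b$ be the number of triples consisting of a state, a memory value and a set of diagrams.

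Along a finite play of this strategy, every accumulator has at most $b$ entries. Otherwise two entries would begin with the same triple. Spoiler could then repeat the intervening challenges forever and produce a leak.

Put $t^{2b+1}$ tokens on each diagram of the initial state. In each round, divide the tokens on each diagram as evenly as possible among its successors under Builder's answer. We claim that, at every time $k$, every diagram $e\in q_k$ carries at least $t$ tokens.

For $j\le k$, let $W_j\subseteq q_j$ consist of the diagrams from which $R_j\cdots R_{k-1}$ leads to $e$, so that $W_k=\{e\}$. The sets $q_j\setminus W_j$ form an accumulator. The set $W_0$ is nonempty, so it carries at least $t^{2b+1}$ tokens. If round $j$ is not an entry, all tokens of $W_j$ move into $W_{j+1}$. If it is an entry and $W_j$ carries at least $t^{r+2}$ tokens, then some member of $W_j$ carries at least $t^{r+1}$. This member sends at least $t^r$ tokens to each of its successors, and one of them lies in $W_{j+1}$. There are at most $b$ entries, so the claim follows.

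Consequently every pair of every answer is used by a token. Tokens on the same diagram are interchangeable, so when $z\in G$ any prescribed token on the challenged diagram can be sent along the repairing pair. The populations obtainable in this way form a system with finitely many tokens, and Lemma 13 gives a finite model.

For the complexity, compose the arena with the automaton of Lemma 18. This gives a Rabin game with $n=2^{O(t^3)}$ positions and $t$ pairs. Such a game is solvable in time $(nt)^{O(t)}$ [9], which is doubly exponential in $|\varphi|$. ∎

When there is at most one independent pair, Builder can avoid leaks by detaching tokens from the current face.

**Theorem 20.** *For a connected network with at most one independent pair, every satisfiable formula of $\mathcal L^\varnothing$ is finitely satisfiable.*

*Proof.* Let the pair be $\{a,z\}$. If there is none, choose $z$ arbitrarily and ignore all conditions on $a$. Fix a model of $\varphi$.

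For a $z$-free face $X$, let $q(X)$ consist of $\mathrm{dg}(X)$ and all componentwise unions
$$\mathrm{dg}(X)\cup\mathrm{dg}(X_A\cup\{v\}).\tag{3}$$
Here $v$ is a $z$-vertex, $A\subseteq\chi(X)$, the set $X_A\cup\{v\}$ is a face, and $a\in A$ whenever $a\in\chi(X)$. We call $A$ the *attachment*, and we give $\mathrm{dg}(X)$ the empty attachment. Each union satisfies (D2), since its two parts agree on their overlap. It satisfies (D1), since $z$ is linked to every other agent except $a$. Thus $q(X)$ is a state.

For $J\subseteq\chi(X)$ we have:

> $(*)$ Restriction to $J+z$ maps $q(X)$ onto $q(X_J)$. A member of $q(X_J)$ with attachment $A$ has a preimage with attachment contained in $A\cup\{a\}$.

The preimage uses the same $v$. If $a$ must be added to $A$, gluing provides the required face.

Builder maintains a $z$-free face $X_k$ with $q_k=q(X_k)$. She starts with the $z$-free part of a face satisfying $\varphi$. For a challenge $(d,\mathbf D_G\psi)$, the restriction $d|_G$ is the diagram of a face of the model whose $z$-free part is $(X_k)_{J_k}$, where $J_k=G\setminus\{z\}$. She extends this face to a face $Y$ refuting $\psi$, and lets $X_{k+1}$ be the $z$-free part of $Y$. She answers with *all* pairs in $q(X_k)\times q(X_{k+1})$ that agree on $J_k+z$. This is legal by $(*)$ and because $\mathrm{dg}(Y)\in q(X_{k+1})$.

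Consider an infinite play. Let $P$ be the set of agents that lie in all but finitely many $J_k$. Take any interval, late enough that $P\subseteq J_k$ throughout, that splits into three parts in each of which every agent outside $P$ is missing from some $J_k$. We claim that the product of its answers relates $e$ to $e'$ iff $e|_{P+z}=e'|_{P+z}$. The condition is clearly necessary.

For sufficiency, move $e$ forwards and $e'$ backwards using the preimages in $(*)$. Throughout the middle part, both have attachments contained in $P\cup\{a\}$. Choose a round $k$ in that part, with $a\notin J_k$ if $a\notin P$. Restrict the forward diagram at time $k$ and the backward diagram at time $k+1$ to $J_k+z$. Both restrictions have attachments contained in $P$, so both equal $\mathrm{dg}((X_k)_{J_k})\cup e|_{P+z}$. Hence $R_k$ joins the two paths, which proves the claim.

Every component of such a product is a rectangle. Therefore $\kappa_\infty=\mathrm{rk}_\infty$, and Lemma 18 and Theorem 19 apply. ∎

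## 6 Complexity for Connected Networks

**Theorem 21.** *For a connected network with at least four agents and an independent pair, satisfiability and finite satisfiability of $\mathcal L$ are 2EXPTIME-hard.*

*Proof.* Let $a,z$ be independent, and let $B=\{b_0,b_1\}$ consist of two further agents. We reduce from acceptance by an alternating Turing machine that uses space $L=2^k$, with $k$ polynomial in the input length, and halts on all branches. This problem is 2EXPTIME-hard [7].

Configurations are words over an alphabet $\Sigma$, indexed by $\mathbb Z_L$, with the machine state recorded in the scanned cell. Each nonhalting configuration has two successors. Functions $F_0,F_1:\Sigma^3\to\Sigma$ compute each cell of these successors from the three-cell window around it.

The $B$-vertices represent configurations. The vertices of $a$ and $z$ carry $k$-bit addresses $\mathrm{ad}_a$ and $\mathrm{ad}_z$, written with local atoms. For $s,j\in\{0,1\}$, $x\in\{a,z\}$ and $\omega\in\Sigma^3$, take pair atoms $w_\omega^{s,x}$ with support $\{b_s,x\}$ and $m_j^s$ with support $B$. Let $\theta$ express the following.

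1. If $b_s$ and $x$ are present, exactly one atom $w^{s,x}_\omega$ holds.
2. Suppose $w_\omega^{s,a}$ and $w_{\omega'}^{s,z}$ hold. If $\mathrm{ad}_z=\mathrm{ad}_a$, then $\omega=\omega'$. If $\mathrm{ad}_z=\mathrm{ad}_a+1$, then the last two letters of $\omega$ are the first two of $\omega'$.
3. $E_{B\cup\{a\}}\to\widehat{\mathbf D}_{B\cup\{a\}}(E_z\wedge\mathrm{ad}_z=\mathrm{ad}_a+1)$ and $E_{B\cup\{z\}}\to\widehat{\mathbf D}_{B\cup\{z\}}(E_a\wedge\mathrm{ad}_a=\mathrm{ad}_z)$.
4. If $m_j^s$, $w_\omega^{s,a}$ and $w_{\omega'}^{1-s,a}$ hold, then the middle letter of $\omega'$ is $F_j(\omega)$.
5. Suppose $w_\omega^{s,a}$ holds and the middle letter of $\omega$ records a machine state. Then that state is not rejecting. Moreover $\widehat{\mathbf D}_{b_s}(m_j^s\wedge E_a)$ holds for both $j$ if the state is universal, and for some $j$ if it is existential.

Let $\mathit{init}$ say that the middle letter of the window given by $w^{0,a}$ is the letter of the initial configuration at $\mathrm{ad}_a$. Consider the polynomial-size formula
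$$E_B\wedge\mathbf A_{\{a,z\}}\theta\wedge\mathbf D_{b_0}(E_a\to\mathit{init}).$$

Suppose it has an $N$-model. Call a $B$-colored edge *active* if it lies in a face with an $a$-vertex. By item 3, an active edge can be extended by $a$-vertices of every address, and also by $z$-vertices of every address. Let $y$ be one of its endpoints. By gluing, any $a$-neighbor and any $z$-neighbor of $y$ form a face with $y$. Items 1 and 2 then show that the windows at $y$ depend only on the address and are the windows of a single word.

The face of evaluation contains an active edge whose $b_0$-vertex spells the initial configuration. By items 4 and 5, each configuration spelled at an active edge is nonrejecting, and its required successors are also spelled at active edges. All branches halt, so the machine accepts.

Conversely, suppose the machine accepts. Take one $a$-vertex and one $z$-vertex for each address. Take one vertex of each color in $B$ for each reachable configuration from which the machine accepts. In the complete model on these vertices, let the atoms $w$ describe the windows. Let $m_j^s$ say that the $b_{1-s}$-vertex is the $j$-th successor of the $b_s$-vertex. This finite model satisfies the formula, and Lemma 8 completes the reduction. ∎

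**Theorem 22.** *For a connected network with three agents and an independent pair, satisfiability and finite satisfiability of $\mathcal L$ are NEXPTIME-complete.*

*Proof.* The network is a path with middle agent $o$ and ends $a,z$. By Theorem 20 the two problems coincide.

Satisfiability in the product logic $\mathbf{S5}\times\mathbf{S5}$ is NEXPTIME-hard [20]. Translate its atoms into pair atoms with support $\{a,z\}$ and its boxes into $\mathbf D_a(E_z\to\cdot)$ and $\mathbf D_z(E_a\to\cdot)$, and conjoin $E_{\{a,z\}}$. The $\{a,z\}$-edges of an $N$-model form a full product, so Lemma 8 gives hardness.

For membership, fix a model of $\varphi$. Write $X\approx X'$ if these $z$-free faces have the same diagram and the same $o$-vertex, if any. Define $q^+(X)$ like $q(X)$, but allow any face $X'\approx X_A$ in place of $X_A$ in (3). This state depends only on the $\approx$-class of $X$. Restriction still maps $q^+(X)$ onto $q^+(X_J)$. Indeed, $a$ has to be added to an attachment $A$ only when $A\subseteq\{o\}$, and then $X'=X_A$, so gluing applies.

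Choose a set $O$ of at most $t$ vertices of color $o$ such that every diagram of a face with an $o$-vertex is the diagram of a face meeting $O$. Let $\mathcal Q$ consist of the states $q^+(X)$ for which the $o$-vertex of $X$, if any, lies in $O$. There are $O(t^2)$ such states, and one of them realizes $\varphi$.

Consider a challenge $(d,\mathbf D_G\psi)$ at $q^+(X)\in\mathcal Q$. Then $d|_G$ is the diagram of a face, which contains the $o$-vertex of $X$ if $o\in G$. Extend it to a face $Y$ refuting $\psi$. If $o\in\chi(Y)\setminus G$, replace $Y$ by a face that has the same diagram and meets $O$. Let $X'$ be the $z$-free part of $Y$. Then $X'_{G\setminus\{z\}}\approx X_{G\setminus\{z\}}$, so the pairs that agree on $G+z$ form an answer with range $q^+(X')\in\mathcal Q$.

By Theorem 15, it thus suffices to guess $O(t^2)$ states, one of them realizing $\varphi$, together with an answer among these states for each challenge. This certificate can be checked in exponential time. ∎

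*Proof of Theorem 6.* Item 1 follows from Theorem 9. Item 2 follows from Lemma 10 and Theorems 15 and 19. Item 4 follows from Theorems 15, 19, 21 and 22.

For item 3, sufficiency is given by Lemma 10 and Theorem 20. Now suppose that a component contains two independent pairs. If they share an agent, Proposition 16 applies. If they are disjoint, the component is not tame. The unsatisfiable formulas are recursively enumerable by the standard translation into first-order logic, and the finitely satisfiable ones are recursively enumerable too. The finite model property would therefore imply decidability, contradicting item 1. ∎

## 7 Dynamic Deontic Logic for Networks of Agents

We add the updates of [8], again without stratification. An *update model* $\mathcal U$ is a finite colored complex in which each $a$-vertex carries a commitment formula. This formula is a Boolean combination of basic formulas with support $\{a\}$. For a face $\alpha$ with color set $H$, let $\mathrm{pre}(\alpha)$ be the conjunction of $E_H$ and the commitment formulas of its vertices.

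The faces of $\mathcal C\otimes\mathcal U$ are the pairs $(X,\alpha)$ with $\chi(X)=\chi(\alpha)$ and $X\models\mathrm{pre}(\alpha)$. Vertices are paired by color, and the valuation comes from $\mathcal C$. For a nonempty face $\alpha$ with color set $H$,
$$\mathcal C,X\models[\alpha]\psi\iff\mathcal C,X\models\mathrm{pre}(\alpha)\text{ implies }\mathcal C\otimes\mathcal U,(X_H,\alpha)\models\psi .$$

**Corollary 23.** *Items 1–3 of Theorem 6 also hold for $\mathcal L$ extended with the modalities $[\alpha]$.*

*Proof.* We use reduction laws in the manner of [4]. The operator $[\alpha]$ commutes with $\top$ and $\wedge$, and $[\alpha]\neg\psi$ is equivalent to $\mathrm{pre}(\alpha)\to\neg[\alpha]\psi$. If $\theta$ is basic and its support is not contained in $H$, then $[\alpha]\theta$ is equivalent to $\neg\mathrm{pre}(\alpha)$. For $a\in H$ and $G\subseteq H$ we have
$$[\alpha]p_a\leftrightarrow(\mathrm{pre}(\alpha)\to p_a),\qquad[\alpha]\mathbf D_G\psi\leftrightarrow\Big(\mathrm{pre}(\alpha)\to\mathbf D_G\bigwedge_{\beta\supseteq\alpha_G}[\beta]\psi\Big).$$
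To check the last law, assume that $X\models\mathrm{pre}(\alpha)$. Then both sides say that $\psi$ holds at all faces $(Y,\beta)$ with $Y\supseteq X_G$ and $\beta\supseteq\alpha_G$.

The laws hold in all simplicial models. Eliminating innermost updates first, we can compute for every dynamic formula an equivalent formula of $\mathcal L$. ∎

Taking $N=2^{\mathcal A}$ shows in particular that **DDSL** with finite update models is decidable.

## 8 Conclusion and Further Work

For the unstratified logic of joint commitments, we have determined which finite networks give decidable satisfiability, decidable finite satisfiability and the finite model property. The two decision problems have the same boundary: within each component, one agent must belong to every independent pair. The finite model property has a stricter boundary, and between the two the existence of a finite model is decided by the repair game.

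Three questions remain open. For disconnected networks, Lemma 10 gives no elementary bound, and we have not determined the exact complexity. We have not axiomatized the decidable logics, and Proposition 16 shows that finite models can require additional principles. Finally, it would be interesting to find the corresponding boundary for the directed commitments proposed in [8].
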